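\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{A short proof of output regulation under LMI conditions for a reaction-diffusion system with input delay and one unknown frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Han, Liu and Zhao constructed an adaptive error-feedback controller for a one-dimensional reaction-diffusion equation with a known constant input delay, where the disturbances and the reference are sinusoids of one unknown frequency. Their main theorem states that the tracking error decays exponentially if enough modes are retained and the gains satisfy two matrix inequalities. We give a short, self-contained proof for the same controller under the same conditions. The observer residual tends to a sinusoid whatever the input, and one change of variable shows that the controller cancels this sinusoid. The argument needs no regulator equations for the plant, no decoupling boundary value problem, no Lyapunov--Krasovskii functional and no persistency-of-excitation theorem. It also covers all positive adaptation gains and the case in which the sinusoid vanishes.
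\end{abstract}

\begin{keyword}
Adaptive observer \sep Input delay \sep Output regulation \sep Reaction-diffusion equation
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec1}

\subsection{Background}

In output regulation, the output of a plant has to follow a reference in spite of disturbances, both being produced by an autonomous exosystem. The classical method solves the regulator equations and stabilizes the deviation from their solution (see \cite{Francis}). Unknown frequencies can be handled by adaptive internal models (see \cite{MT}). Guo and Zhao \cite{GZ} carried this approach over to a heat equation, and Chen \emph{et al.} \cite{CWY} treated unstable heat equations with several unknown frequencies. For reaction-diffusion equations with delay and known frequencies, Gu and Wang \cite{GW} designed a backstepping state feedback regulator. Li \emph{et al.} \cite{LFW} obtained finite-dimensional error-feedback regulators that allow measurement delays.

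Wang, Han, Liu and Zhao \cite{WHLZ} considered an input delay and an unknown frequency together. Their controller consists of a modal feedback, a state observer and an adaptive observer. It achieves exponential tracking when the gains satisfy two linear matrix inequality (LMI) conditions \cite[Theorem 2.2]{WHLZ}.

Their proof, the only one we know, passes through ten auxiliary statements. It solves the regulator equations and analyzes an ideal state feedback with a Lyapunov--Krasovskii functional. It then decouples the exosystem by a boundary value problem, estimates the observer error with a Lyapunov function, and uses an observability lemma to reach a canonical form. The proof that the adaptive observer converges is omitted there, with a pointer to earlier work. A second Lyapunov--Krasovskii computation treats the actual closed loop.

\subsection{Novelties}

The controller and the tracking theorem belong to \cite{WHLZ}. We contribute a simpler proof, which includes well-posedness and the convergence of the adaptive observer. We keep the splitting into low and high modes used in \cite{WHLZ} and make three changes.

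1) We never compute the steady state of the plant or the ideal feedforward input. All we need from the plant is that the observer residual tends to \emph{some} sinusoid. The rest of the argument takes place inside the controller. This removes the regulator equations, the state feedback theorem, the decoupling problem, the observability lemma and the canonical form. Residuals that do not depend on the input are familiar from internal model control \cite{GM}. In \cite{WHLZ} the form of the residual is found after both transformations. Li and Weiss \cite{LW} derive it directly from the stability of the observer, as we do, for finite-dimensional plants without delay and with a different frequency estimator.

2) The delay LMI is evaluated on a single complex vector, which locates the characteristic roots. This replaces both Lyapunov--Krasovskii computations. Frequency-domain interpretations of such LMIs are known (see \cite{ZKT}). The step from roots to decay is classical (see \cite{HVL}), and we include its proof.

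3) The error of the adaptive observer is reduced to a planar system of the type studied by Morgan and Narendra \cite{MN}. Its coefficients are asymptotically periodic, so an energy identity over one period is enough. As a by-product, two restrictions in \cite{WHLZ} disappear (Remark \ref{re1}).

\subsection{Paper outline}

Section \ref{sec2} recalls the plant and the controller, and states three lemmas, a well-posedness result and the theorem. Section \ref{sec3} contains all proofs, and Section \ref{sec4} concludes. Simulations of the controller can be found in \cite[Section 4]{WHLZ}.

\section{Statement of main results}
\label{sec2}

\subsection{Problem formulation}

The plant, the exosystem and the measured tracking error are
\begin{equation}\label{plant}
\left\{\begin{array}{l}
w_t(x,t)=w_{xx}(x,t)+aw(x,t)+d_1(x)p(t),\quad x\in(0,1),\\
w_x(0,t)=d_2p(t),\quad w_x(1,t)=U(t-\tau)+d_3p(t),\\
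\dot p(t)=Gp(t),\\
y_e(t)=w(0,t)-d_4p(t).
\end{array}\right.
\end{equation}
Here $a\in\mathbb R$ and $\tau>0$ are known, and $U(t)=0$ for $t<0$. The controller has no access to $d_1\in L^\infty(0,1;\mathbb R^{1\times2})$, $d_2,d_3,d_4\in\mathbb R^{1\times2}$, $G\in\mathbb R^{2\times2}$ or $p(0)$.

\begin{assumption}\label{as1}
The matrix $G$ has eigenvalues $\pm i\omega$ for some unknown $\omega>0$.
\end{assumption}

This assumption is in force throughout, and we put $\theta=\omega^2$. A \emph{sinusoid} is a function $c_1\cos\omega t+c_2\sin\omega t$ with real scalar or vector coefficients, possibly zero. We write
\[
u\approx v
\]
if there are $M,\beta>0$ such that $|u(t)-v(t)|\le Me^{-\beta t}$ for almost all large $t$. This relation is preserved by sums, time shifts and multiplication by bounded functions. The goal is $y_e\approx0$. As in \cite{WHLZ}, the rate is not prescribed, and the constants may depend on the initial data.

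Set
\[
\phi_0=1,\qquad \phi_n(x)=\sqrt2\cos n\pi x\ \ (n\ge1),\qquad \mu_n=(n\pi)^2-a,
\]
and write $u_n=\langle u,\phi_n\rangle$ for $u\in L^2(0,1)$. Solutions are understood weakly. That is, a solution of $u_t=u_{xx}+au+h$, $u_x(0,t)=g_0(t)$, $u_x(1,t)=g_1(t)$ is a function in
\[
\mathcal W=C([0,\infty);L^2(0,1))\cap L^1_{\rm loc}([0,\infty);C[0,1])
\]
whose coefficients are locally absolutely continuous and satisfy
\begin{equation}\label{weak}
\dot u_n=-\mu_nu_n+h_n+\phi_n(1)g_1-\phi_n(0)g_0,\qquad n\ge0.
\end{equation}

\subsection{Feedback gain}

Fix $\delta>0$ and an integer $N\ge0$ such that
\begin{equation}\label{N}
\mu_n>\delta\quad\text{for all } n>N.
\end{equation}
Write $\bar u=(u_0,\dots,u_N)^\top$ and
\begin{gather*}
A=\operatorname{diag}(-\mu_0,\dots,-\mu_N),\\
B=(\phi_0(1),\dots,\phi_N(1))^\top,\qquad C=(\phi_0(0),\dots,\phi_N(0)).
\end{gather*}
The condition of \cite{WHLZ} on the gain $K\in\mathbb R^{1\times(N+1)}$ is that there exist real square matrices $P_2,P_3$ and symmetric positive-definite matrices $P_1,S,R$ with
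\begin{equation}\label{LMI1}
\Phi<0,
\end{equation}
where $\Phi$ is the symmetric matrix with blocks
\[
\begin{array}{l}
\Phi_{11}=A^\top P_2+P_2^\top A+2\delta P_1+S-e^{-2\delta\tau}R,\\
\Phi_{12}=P_1-P_2^\top+A^\top P_3,\qquad \Phi_{13}=e^{-2\delta\tau}R+P_2^\top BK,\\
\Phi_{22}=-P_3-P_3^\top+\tau^2R,\qquad \Phi_{23}=P_3^\top BK,\\
\Phi_{33}=-e^{-2\delta\tau}(S+R).
\end{array}
\]

\begin{lemma}\label{le1}
Suppose that \eqref{LMI1} holds. If $X(t)\in\mathbb R^{N+1}$ is continuously differentiable for large $t$ and $\dot X(t)\approx AX(t)+BKX(t-\tau)$, then $X\approx0$.
\end{lemma}

\subsection{Error-based observers}

The condition on the observer gain $L=(\ell_0,\dots,\ell_N)^\top$ is that, for some symmetric $Q>0$,
\begin{equation}\label{LMI2}
Q(A+LC)+(A+LC)^\top Q<-2\delta Q.
\end{equation}
In particular, $A+LC$ is Hurwitz. Put $\mathcal L=\sum_{n=0}^N\ell_n\phi_n$, and $\ell_n=0$ for $n>N$. The state observer and its residual $y_d$ are given by
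\begin{equation}\label{obs}
\left\{\begin{array}{l}
\hat\epsilon_t(x,t)=\hat\epsilon_{xx}(x,t)+a\hat\epsilon(x,t)-\mathcal L(x)y_d(t),\\
\hat\epsilon_x(0,t)=0,\quad \hat\epsilon_x(1,t)=U(t-\tau),\\
y_d(t)=y_e(t)-\hat\epsilon(0,t).
\end{array}\right.
\end{equation}

\begin{lemma}\label{le2}
Suppose that \eqref{N} and \eqref{LMI2} hold. For every locally bounded input $U$ and every solution of \eqref{plant} and \eqref{obs}, there is a sinusoid $\sigma$ with $y_d\approx\sigma$.
\end{lemma}

The residual drives the adaptive observer
\begin{equation}\label{ad}
\left\{\begin{array}{l}
\dot\xi=-\iota\xi-y_d,\qquad \dot{\hat\varphi}=-\iota\hat\varphi-\iota^2y_d,\\
\dot{\hat\chi}_1=\hat\varphi+\iota y_d+\hat\theta\xi+\kappa_0(y_d-\hat\chi_1),\\
\dot{\hat\theta}=\kappa_1\xi(y_d-\hat\chi_1),\\
\hat d=(\hat\chi_1,\ \hat\varphi+\hat\theta\xi+\iota\hat\chi_1)^\top.
\end{array}\right.
\end{equation}
The gains $\kappa_0,\kappa_1$ are called $k_0,k_1$ in \cite{WHLZ}. Once $\xi$ and $\hat\varphi$ are known, the equations for $(\hat\chi_1,\hat\theta)$ are linear. Hence \eqref{ad} has a unique global solution for each initial value and each $y_d\in L^1_{\rm loc}[0,\infty)$.

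\begin{lemma}\label{le3}
Let $\iota,\kappa_0,\kappa_1>0$, and let $y_d\in L^1_{\rm loc}[0,\infty)$ satisfy $y_d\approx\sigma$ for a sinusoid $\sigma$. Put $d=(\sigma,\dot\sigma)^\top$. Then, for every solution of \eqref{ad}, $\hat\theta$ is bounded and
\[
\hat d\approx d,\qquad (\hat\theta-\theta)\,d\approx0.
\]
\end{lemma}

\subsection{Error-based controller}

Let $\gamma_c=(1,0)$ and $S_c(\vartheta)=\left[\begin{smallmatrix}0&1\\-\vartheta&0\end{smallmatrix}\right]$ for $\vartheta\in\mathbb R$. Define the row vector $f(x,\vartheta)$ by the linear initial value problem in $x$
\begin{equation}\label{f}
f''=fS_c(\vartheta)-af-\mathcal L(x)\gamma_c,\qquad f(0,\vartheta)=\gamma_c,\quad f'(0,\vartheta)=0.
\end{equation}
Its coefficients are smooth, so $f$ is smooth on $[0,1]\times\mathbb R$. For $t\ge0$, the control law of \cite{WHLZ} is
\begin{equation}\label{U}
U(t)=K\bar{\hat\epsilon}(t)+F(\hat\theta(t))\hat d(t),\qquad
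F(\vartheta)=K\bar f(\vartheta)-f'(1,\vartheta)e^{S_c(\vartheta)\tau},
\end{equation}
where $\bar f(\vartheta)$ is the matrix with rows $\langle f(\cdot,\vartheta),\phi_n\rangle$, $0\le n\le N$. The closed loop consists of \eqref{plant}, \eqref{obs}, \eqref{ad} and \eqref{U}.

\begin{proposition}\label{pr1}
Suppose that \eqref{N} holds. For all $w(\cdot,0),\hat\epsilon(\cdot,0)\in L^2(0,1)$, $p(0)\in\mathbb R^2$ and $(\xi,\hat\chi_1,\hat\varphi,\hat\theta)(0)\in\mathbb R^4$, the closed loop has a unique solution on $[0,\infty)$. The input $U$ is continuous on $[0,\infty)$, and $y_d,y_e$ are continuous on $(0,\infty)$.
\end{proposition}

\begin{theorem}\label{th1}
Let Assumption \ref{as1} hold, let $\delta,N,K,L$ satisfy \eqref{N}, \eqref{LMI1} and \eqref{LMI2}, and let $\iota,\kappa_0,\kappa_1>0$. Then, for every initial value in Proposition \ref{pr1}, there exist $M,\beta>0$ such that
\[
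|y_e(t)|\le Me^{-\beta t},\qquad t\ge1.
\]
\end{theorem}

\begin{remark}\label{re1}
Theorem \ref{th1} contains \cite[Theorem 2.2]{WHLZ}, where $\kappa_0>1/(4\iota)$ is required. The argument in \cite[Section 2.3]{WHLZ} also assumes that the ideal feedforward signal is not identically zero, which excludes, for example, $p(0)=0$. In that case $\hat\theta$ need not tend to $\theta$: it stays constant if all other initial values vanish. This is why Lemma \ref{le3} is stated for the product $(\hat\theta-\theta)d$.
\end{remark}

\section{Proof of main results}
\label{sec3}

We first record two consequences of the variation of constants formula.

\medskip
\noindent\textbf{(F1)} Let $\dot X\approx H(t)X$, and let the transition matrix of $\dot Y=H(t)Y$ satisfy $\|\Psi(t,s)\|\le Me^{-\alpha(t-s)}$ for $t\ge s\ge0$. Then $X$ is bounded if $\alpha=0$, and $X\approx0$ if $\alpha>0$.

In particular, let $H$ be a constant Hurwitz matrix and $\rho$ a sinusoid. Since $i\omega I-H$ is invertible, exactly one sinusoid $X_*$ solves $\dot X_*=HX_*+\rho$. Then $\dot X\approx HX+\rho$ implies $X\approx X_*$.

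\medskip
\noindent\textbf{(F2)} Assume \eqref{N}. For $n>N$, let $\dot u_n=-\mu_nu_n+r_n$, where $(u_n(0))$ is square summable and $\sup_n|r_n|$ is locally bounded on $[0,\infty)$. Then $\sum_{n>N}u_n\phi_n$ converges in $\mathcal W$, and locally uniformly on $[0,1]\times(0,\infty)$. If also $\sup_n|r_n|\approx0$, then $\sum_{n>N}|u_n|\approx0$.

Indeed, a bound $\sup_n|r_n(s)|\le Me^{-\beta s}$ on $[0,t]$ with $0\le\beta\le\delta$ gives
\[
|u_n(t)|\le|u_n(0)|e^{-\mu_nt}+\frac{Me^{-\beta t}}{\mu_n-\delta}.
\]
Since $\mu_n\sim\pi^2n^2$, the series $\sum_{n>N}(\mu_n-\delta)^{-1}$ converges. The function $\sum_{n>N}e^{-\mu_nt}$ is integrable on $(0,\infty)$ and is $O(e^{-\delta t})$ for $t\ge1$. Take $\beta=0$ on bounded intervals for the first claim, and a small $\beta>0$ for the second.

\subsection{Proof of Lemma \ref{le1}}

Let $\Delta(s)=sI-A-BKe^{-s\tau}$. Suppose that $\Delta(s)q=0$ with $q\ne0$ and $\re s\ge-\delta$, and evaluate $\Phi$ on $\psi=\operatorname{col}(q,sq,e^{-s\tau}q)$. The terms containing $P_2$ or $P_3$ add up to $-2\re\,[(P_2q+sP_3q)^*\Delta(s)q]=0$. What remains is
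\begin{align*}
\psi^*\Phi\psi={}&2(\re s+\delta)\,q^*P_1q+\big(1-e^{-2\delta\tau}|e^{-s\tau}|^2\big)\,q^*Sq\\
&+\big(\tau^2|s|^2-e^{-2\delta\tau}|1-e^{-s\tau}|^2\big)\,q^*Rq.
\end{align*}
All three coefficients are nonnegative, because $|e^{-st}|\le e^{\delta\tau}$ for $0\le t\le\tau$ and $1-e^{-s\tau}=s\int_0^\tau e^{-st}dt$. This contradicts \eqref{LMI1}. So $\Delta^{-1}$ is holomorphic on $\re s\ge-\delta$. It is bounded there, since $\Delta(s)=sI+O(1)$.

After multiplying $X$ by a smooth cutoff equal to $1$ for large $t$, we may assume that $X\in C^1(\mathbb R)$ and $X=0$ on $(-\infty,0]$. Then
\[
r(t):=\dot X(t)-AX(t)-BKX(t-\tau)
\]
satisfies $e^{\beta t}r\in L^2(0,\infty)$ for some $\beta\in(0,\delta]$. By Gronwall's inequality, $X$ grows at most exponentially. So, for large $\re s$, its Laplace transform is $\Delta(s)^{-1}$ times that of $r$.

The Paley--Wiener theorem \cite[Sections 19.1--19.2]{Rudin} states that the Laplace transforms of the functions $u$ with $e^{\beta t}u\in L^2(0,\infty)$ are exactly the holomorphic functions on $\re s>-\beta$ whose $L^2$ norms on vertical lines are uniformly bounded. Multiplication by $\Delta^{-1}$ preserves this class, so $e^{\beta t}X\in L^2(0,\infty)$. The definition of $r$ then gives $e^{\beta t}\dot X\in L^2(0,\infty)$. Hence $e^{\beta t}X$ lies in $H^1(0,\infty)$ and is bounded. \qed

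\subsection{Proof of Lemma \ref{le2}}

The input cancels in $z=w-\hat\epsilon$. By \eqref{weak},
\begin{equation}\label{z}
\dot z_n=-\mu_nz_n+\ell_ny_d+b_np,\qquad y_d=z(0,\cdot)-d_4p,
\end{equation}
where the rows $b_n=\langle d_1,\phi_n\rangle+\phi_n(1)d_3-\phi_n(0)d_2$ are bounded in $n$. For $n>N$ we have $\ell_n=0$, so
\[
z_n(t)=b_n(\mu_nI+G)^{-1}p(t)+c_ne^{-\mu_nt}.
\]
Here $\|(\mu_nI+G)^{-1}\|=O(n^{-2})$, and the constants $c_n$ are bounded. Summing over $n$ shows that
\[
\zeta:=\sqrt2\sum_{n>N}z_n-d_4p
\]
is a sinusoid up to an exponentially decaying term. By (F2) we may evaluate the series of $z$ at $x=0$, and \eqref{z} gives
\begin{equation}\label{zbar}
y_d=C\bar z+\zeta,\qquad \dot{\bar z}=(A+LC)\bar z+L\zeta+\operatorname{col}(b_0,\dots,b_N)\,p.
\end{equation}
Since $A+LC$ is Hurwitz, (F1) shows that $\bar z$ is also a sinusoid up to an exponentially decaying term. Hence so is $y_d$. \qed

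\subsection{Proof of Lemma \ref{le3}}

Let $\xi_*$ be the sinusoid with $\dot\xi_*=-\iota\xi_*-\sigma$. By (F1), $\xi\approx\xi_*$ and $\hat\varphi\approx\iota^2\xi_*$. In particular, $\xi$ is bounded. Differentiating $\sigma=-\dot\xi_*-\iota\xi_*$ and using $\ddot\xi_*=-\theta\xi_*$, we get
\begin{equation}\label{sig}
\dot\sigma=\iota^2\xi_*+\theta\xi_*+\iota\sigma\approx\hat\varphi+\theta\xi+\iota\sigma.
\end{equation}
Put $X=(X_1,X_2)^\top=\big(\sqrt{\kappa_1}(\hat\chi_1-\sigma),\ \hat\theta-\theta\big)^\top$. From \eqref{ad}, \eqref{sig} and $y_d\approx\sigma$,
\[
\dot X\approx J(\xi)X,\qquad
J(\xi)=\begin{bmatrix}-\kappa_0&\sqrt{\kappa_1}\,\xi\\-\sqrt{\kappa_1}\,\xi&0\end{bmatrix},
\]
where the neglected terms do not involve $X$. Whatever the function $\xi$, the solutions of $\dot Y=J(\xi)Y$ satisfy
\begin{equation}\label{energy}
\frac{d}{dt}|Y|^2=-2\kappa_0Y_1^2\le0.
\end{equation}
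So $X$ is bounded, by (F1) with $\alpha=0$. We may therefore replace $\xi$ by $\xi_*$:
\begin{equation}\label{per}
\dot X\approx J(\xi_*)X.
\end{equation}

Suppose first that $\sigma\not\equiv0$, so that $\xi_*\not\equiv0$, and let $T=2\pi/\omega$. If a solution of $\dot Y=J(\xi_*)Y$ has $|Y(T)|=|Y(0)|$, then $Y_1=0$ on $[0,T]$ by \eqref{energy}. The two equations then say that $Y_2$ is constant and $\xi_*Y_2=0$ on $[0,T]$, so $Y=0$. By compactness of the unit circle, the transition matrix satisfies $\varrho:=\|\Psi(T,0)\|<1$. Periodicity and \eqref{energy} give $\|\Psi(t,s)\|\le\varrho^{(t-s)/T-2}$ for $t\ge s$. Thus $X\approx0$ by (F1).

If $\sigma\equiv0$, then $d=0$, $\xi_*=0$ and $\xi\approx0$. Now \eqref{per} gives $\dot X_1\approx-\kappa_0X_1$, so $X_1\approx0$.

In both cases $\hat\theta$ is bounded, $\hat\chi_1\approx\sigma$, $(\hat\theta-\theta)\xi\approx0$ and $(\hat\theta-\theta)d\approx0$. With \eqref{sig}, this gives $\hat d\approx d$. \qed

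\subsection{Proof of Proposition \ref{pr1}}

With $z=w-\hat\epsilon$ in place of $w$, the closed loop is a cascade in which each stage has exactly one solution.

First, \eqref{z} determines $z_n$ for $n>N$. By (F2), $\zeta$ is locally integrable on $[0,\infty)$ and continuous on $(0,\infty)$. Then \eqref{zbar} determines $\bar z$ and $y_d$, and $y_d$ has the same regularity as $\zeta$. Next, \eqref{ad} determines $\hat\theta$ and $\hat d$, which are continuous. The equation
\[
\dot{\bar{\hat\epsilon}}(t)=A\bar{\hat\epsilon}(t)-Ly_d(t)+BU(t-\tau),
\]
together with \eqref{U}, is then solved successively on $[0,\tau],[\tau,2\tau],\dots$, and $U$ is continuous on $[0,\infty)$. Finally, \eqref{weak} determines $\hat\epsilon_n$ for $n>N$. By (F2), $z$ and $\hat\epsilon$ belong to $\mathcal W$ and are continuous on $[0,1]\times(0,\infty)$. \qed

\subsection{Proof of Theorem \ref{th1}}

Take $\sigma$ from Lemma \ref{le2} and put $d=(\sigma,\dot\sigma)^\top$, so that $\dot d=S_c(\theta)d$ and $\gamma_cd=\sigma$. Define
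\[
v(x,t)=\hat\epsilon(x,t)+f(x,\theta)d(t).
\]
By \eqref{obs} and \eqref{f},
\begin{equation}\label{v}
\left\{\begin{array}{l}
v_t=v_{xx}+av-\mathcal L(x)(y_d-\sigma),\\
v_x(0,t)=0,\quad v_x(1,t)=g(t):=U(t-\tau)+f'(1,\theta)d(t),\\
y_e(t)=v(0,t)+y_d(t)-\sigma(t).
\end{array}\right.
\end{equation}
The smooth function $F$ is bounded and Lipschitz on a compact interval containing $\theta$ and the range of $\hat\theta$. Hence Lemma \ref{le3} gives
\[
F(\hat\theta)\hat d-F(\theta)d=F(\hat\theta)(\hat d-d)+\big(F(\hat\theta)-F(\theta)\big)d\approx0.
\]
Since $e^{S_c(\theta)\tau}d(t)=d(t+\tau)$, the control law \eqref{U} becomes
\[
U(t)\approx K\bar v(t)-f'(1,\theta)d(t+\tau),\qquad\text{that is,}\qquad g(t)\approx K\bar v(t-\tau).
\]
The low modes of \eqref{v} are continuously differentiable for $t>\tau$ and satisfy
\[
\dot{\bar v}=A\bar v+Bg-L(y_d-\sigma)\approx A\bar v+BK\bar v(\cdot-\tau).
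\]
By Lemma \ref{le1}, $\bar v\approx0$, and hence $g\approx0$. The high modes satisfy $\dot v_n=-\mu_nv_n+\phi_n(1)g$, so $\sum_{n>N}|v_n|\approx0$ by (F2). Therefore $v(0,\cdot)\approx0$, and the last line of \eqref{v} gives $y_e\approx0$. As $y_e$ is continuous on $[1,\infty)$, the stated bound follows. \qed

\section{Conclusion}
\label{sec4}

Under the conditions of \cite{WHLZ}, exponential tracking follows from the stability of three linear systems in cascade: the observer error, a planar periodic system, and a delay equation for the low modes. The matrix inequalities enter only through two consequences, namely that $A+LC$ is Hurwitz and that $sI-A-BKe^{-s\tau}$ is invertible for $\re s\ge-\delta$. These two spectral conditions can therefore replace \eqref{LMI2} and \eqref{LMI1} in Theorem \ref{th1}. As in \cite{WHLZ}, the existence of a suitable gain $K$ for given $a$ and $\tau$ is a hypothesis.

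\end{document}
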